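\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\def\Id{\mathrm{Id}}
\def\FI{\mathrm{FI}}
\def\KL{\mathrm{KL}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\Nc{\mathcal{N}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Dc{\mathcal{D}}
\def\ind{\mathbf{1}}
\def\eps{\epsilon}
\def\eqdef{\stackrel{\mathrm{def}}{=}}

\title{Global optimization of non uniform Fourier sampling schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning the positions of Fourier samples from data is a nonconvex problem with a combinatorial number of spurious minimizers. We prove that gradient descent with added Gaussian noise nevertheless solves it to any fixed accuracy in polynomial time, from any initialization. This holds in every dimension and at every fixed sampling rate, for the Tikhonov reconstruction of signals with a bounded covariance. When a linear reconstructor is learned jointly, for signals with an uncertain position and a power law spectrum, the error is within a factor $1+\eps$ of the global minimum. Up to a logarithm, the dynamics needs a time quadratic in the side of the image, and this order is optimal. Finally, we give a nearly linear time approximation scheme for trajectories with bounded speed and acceleration. It uses a number of training signals that does not depend on the resolution.
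\end{abstract}

\section{Introduction}

Several recent methods in Magnetic Resonance Imaging (MRI) learn where to sample the Fourier domain by moving the samples along the gradient of a reconstruction error \cite{pilot,bjork}. Gossard, de Gournay and Weiss \cite{ggw} showed that this error can have a combinatorial number of local minimizers, even for linear reconstructors. They concluded that leaving the grid does not remove the combinatorial difficulty. They also observed, in 1D experiments, that large datasets and stochastic algorithms give much better schemes. Their later experiments on MRI data \cite{bo} show a clear dependence on the initialization. The question that remains is whether an efficient method can approach the \emph{global} minimum at all.

The guarantees that we know of do not answer it. If the samples are confined to distinct points of the Cartesian grid, the least squares error is a sum over the samples and sorting is optimal \cite{licevher}. Off the grid, the samples interact. Rounding methods for experimental design achieve a factor $1+\eps$ when the number of measurements exceeds the dimension, or an effective dimension, by a factor of order $1/\eps$ or more \cite{allenzhu,nikolov,derezinski}. This fails for a typical undersampled acquisition. The gradient flows of \cite{jin,makinen} are built on a relaxation of the design to a measure. General bounds for noisy gradient descent \cite{rrt} depend on a spectral gap, which may be exponentially small in the number of samples.

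The purpose of this paper is to answer the question positively, for regularized linear reconstructors and rich datasets. Consider images of side $N$ in dimension $d$, and a number of samples proportional to $N^d$. We show that noisy gradient descent approaches the global minimum in $KN^4\log N$ iterations, where $K$ depends on the accuracy but not on $N$ or on the data (Theorems~\ref{thm:descent} and~\ref{thm:relative}). The reason is a gradient domination inequality, which fails for individual schemes but holds, up to a small error, for probability distributions of schemes (Theorem~\ref{thm:ineq}). We then optimize trajectories under speed and acceleration constraints in nearly linear time (Theorem~\ref{thm:traj}). To our knowledge, these are the first guarantees of global near optimality for off-the-grid sampling at a fixed undersampling rate.

Several ideas are borrowed. Noisy gradient descent quickly reaches a distribution with a small Fisher information \cite{bcesz}, and Liu et al.\ \cite{liu} showed how such locally stationary distributions can solve optimization problems without mixing. Our passage from the Fisher information to an equilibrium between distant cubes is modeled on the block estimates of hydrodynamic limits \cite{gpv}. Shifted partitions come from \cite{hm}, and balanced exchanges with an optimal solution are used in the analysis of local search \cite{ckm}. The difficulties specific to Fourier sampling are that all the samples interact through a matrix inverse, that the sinc kernel is not summable, and that the samples may form arbitrarily large clusters.

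\section{Notation}

Let $N$ be even, $n=N^d$, $\Nc=\{-N/2,\dots,N/2-1\}^d$ and $\T=(\R/N\Z)^d$. A signal is a vector $u\in\C^{\Nc}$. For $\xi\in\T$ and $x\in\Nc$, we set
\[
a(\xi)[x]\eqdef n^{-1/2}e^{2\iota\pi\langle\xi,x\rangle/N},\qquad \hat u(\xi)\eqdef a(\xi)^*u .
\]
The vectors $e_k=a(k)$, $k\in\Nc$, form an orthonormal basis. They are eigenvectors of the cyclic translations of signals. The $2d$ cyclic translations by one pixel are called \emph{unit shifts}.

A \emph{scheme} $\Xi$ is a finite family of points of $\T$, with repetitions allowed. We write $|\Xi|$ for its size, $\Xi_B$ for the subfamily lying in a set $B$, and $X\cup Y$ for the concatenation of two schemes. The matrix $A(\Xi)$ has columns $a(\xi)$, $\xi\in\Xi$. The Euclidean and operator norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$ and the nuclear norm by $\|\cdot\|_*$.

\section{Preliminaries}

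\subsection{The setting}

Let $u$ be a random signal, drawn from a finite or infinite dataset. Let $C=\E(uu^*)$ be its uncentered covariance and $\rho(k)=e_k^*Ce_k$ its power spectrum. We measure $y=A(\Xi)^*u+w$, where $w$ is an independent centered noise of covariance $\sigma^2\Id$. As in \cite{ggw}, the cost of a scheme for a linear reconstructor $R(\Xi)$ is
\[
J(\Xi)\eqdef\tfrac12\E\|R(\Xi)y-u\|^2,\qquad\text{and we set}\qquad J^\star\eqdef\min_{\Xi\in\T^M}J(\Xi).
\]
The number of samples satisfies $\delta n\le M\le n/\delta$ for some fixed $\delta\in(0,1]$.

\begin{definition}[Regular covariance]
Let $\kappa\ge1$. We say that $C$ is \emph{$\kappa$-regular} if $\tau C\tau^*\preccurlyeq(1+\kappa/N)C$ for every unit shift $\tau$.
\end{definition}

We consider two models, and write $A$ for $A(\Xi)$.

\paragraph{The Tikhonov method (T).} Here $R=(1+\lambda)(AA^*+\lambda\Id)^{-1}A$ with $\lambda>0$, so that $J$ is the cost $J_3$ of \cite{ggw}. We only assume that $C\preccurlyeq\Id$ and $\sigma\ge0$.

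\paragraph{The learned linear method (W).} Here $R$ is optimized jointly with $\Xi$ among all matrices, which gives the Wiener filter $R=CA(A^*CA+\sigma^2\Id)^{-1}$. We assume that $\sigma>0$, that $C\preccurlyeq\Id$ and that $C$ is $\kappa$-regular. We set $\lambda=\sigma^2$.

\medskip
We call $d,\delta,\sigma,\lambda,\kappa$ the \emph{parameters}. The constants hidden in $O(\cdot)$ depend only on them. An error $\eps M$ on $J$ is a fraction $O(\eps)$ of the signal energy when $\tr C$ is of order $n$. Together with $C\preccurlyeq\Id$, this is the sense in which the dataset has to be rich. Spectra with a large dynamic range are treated in Section~\ref{sec:relative}.

\subsection{Elementary observations}

\begin{proposition}[Random translations]\label{prop:regular}
Translate the signals of an arbitrary dataset cyclically by an independent vector $s\in\Nc$, drawn with probability proportional to $(1+\kappa/N)^{-\|s\|_1}$. This leaves $\rho$ unchanged and makes the covariance $\kappa$-regular. Moreover, every $\kappa$-regular covariance satisfies
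\begin{equation}\label{eq:sandwich}
e^{-d\kappa}D\preccurlyeq C\preccurlyeq e^{d\kappa}D,\qquad D\eqdef\sum_{k\in\Nc}\rho(k)e_ke_k^* .
\end{equation}
\end{proposition}
\begin{proof}
Translations preserve $|\hat u(k)|$, and the probabilities of two neighboring translations differ by a factor at most $1+\kappa/N$. Any translation $\tau$ is a product of at most $dN$ unit shifts, so that $e^{-d\kappa}C\preccurlyeq\tau C\tau^*\preccurlyeq e^{d\kappa}C$. The average of $\tau C\tau^*$ over all translations is $D$.
\end{proof}

After this data augmentation, of amplitude about $N/\kappa$, any dataset with a bounded power spectrum therefore fits both models up to a constant normalization. This includes a dataset made of one image.

We now put the two costs in a common form. Let $\Gamma=\Id$ in model (T) and $\Gamma=C^{1/2}$ in model (W). Set $v(\xi)=\Gamma a(\xi)$ and $V(\Xi)=\Gamma A(\Xi)$. For any matrix $V$ with $n$ rows, let $G=(VV^*+\lambda\Id)^{-1}$. For $V=V(\Xi)$, a direct computation gives
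\begin{align*}
2J&=\lambda^2\tr\big(C(\Id-(1+\lambda)G)^2\big)+\sigma^2(1+\lambda)^2\tr(G-\lambda G^2)&&\text{in model (T)},\\
2J&=\lambda\tr(CG)&&\text{in model (W)}.
\end{align*}
In both cases $J(\Xi)=\Phi(V(\Xi))$ for schemes of any size, where
\[
\Phi(V)=c_0+\tr(D_1G)+\tr(D_2G^2),\qquad \|D_1\|+\|D_2\|=O(1).
\]

\begin{proposition}[Influence of the samples]\label{prop:influence}
There is a constant $b=O(1)$ with the following properties.
\begin{enumerate}[i)]
\item $|\Phi(V)-\Phi(V')|\le b\|V-V'\|_*$ if $V$ and $V'$ have the same size.
\item $|\Phi(V)-\Phi(V')|\le b\rank(VV^*-V'V'^*)$.
\item If $V_1,\dots,V_r$ have orthogonal ranges, then $\Phi([V_1,\dots,V_r])-\Phi(0)=\sum_i(\Phi(V_i)-\Phi(0))$.
\item $\|\nabla_{\xi_m}J\|\le b$ for every $m$, and $\|\nabla^2J\|\le b$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $|\Phi(V)-\Phi(V')|=O(\|G-G'\|_*)$, with $\|G\|\le1/\lambda$ and $\|G^{1/2}V\|\le1$. Moreover,
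\[
G-G'=G(V'V'^*-VV^*)G'=G(V'-V)V'^*G'+GV(V'-V)^*G'.
\]
The last expression gives i). The middle one bounds the rank of $G-G'$, whose norm is at most $1/\lambda$, and this gives ii). Property iii) holds because $G-\lambda^{-1}\Id$ and $G^2-\lambda^{-2}\Id$ are functions of $VV^*$ that vanish at $0$.

The gradient bound follows from i), since the first and second derivatives of $v$ are $O(1)$. Along a line of $\T^M$ run at unit speed, we have $\|\dot V\|_F+\|\ddot V\|_*=O(1)$. Set
\[
H_1=G^{1/2}(\dot VV^*+V\dot V^*)G^{1/2},\qquad H_2=G^{1/2}(\ddot VV^*+2\dot V\dot V^*+V\ddot V^*)G^{1/2}.
\]
Then $\|H_1\|_F+\|H_2\|_*=O(1)$, $\dot G=-G^{1/2}H_1G^{1/2}$ and $\ddot G=G^{1/2}(2H_1^2-H_2)G^{1/2}$. Hence $\|\dot G\|_F+\|\ddot G\|_*=O(1)$, and the second derivative of $J$ is $O(1)$.
\end{proof}

By ii), adding any number of copies of one point changes $J$ by at most $b$. In particular, relocating $q$ samples changes $J$ by at most $2bq$.

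\section{Reaching the global minimum}

In this section, we state the main results. They are proved in Section~\ref{sec:proofs}.

\subsection{Decoupling the frequencies}

Let $1\le S\le N$ be an integer. Partition $\T$ by a regular grid of $S^d$ half-open cubes of side $L=N/S$. For a cube $B$, let $\Pi_B=\sum_{k\in B\cap\Nc}e_ke_k^*$. These projectors sum to $\Id$ and have rank at most $(2L)^d$. The \emph{local cost} of a scheme $X$ in $B$ is $W_B(X)\eqdef\Phi(\Pi_BV(X))-\Phi(0)$. By Proposition~\ref{prop:influence}~ii),
\begin{equation}\label{eq:Wbound}
|W_B(X)|\le b(2L)^d .
\end{equation}
Let $B(\xi)$ be the cube containing $\xi$. We measure the leakage out of and into the cubes by
\[
\ell(\xi)\eqdef\|(\Id-\Pi_{B(\xi)})v(\xi)\|,\quad
\ell(X)\eqdef\sum_{\xi\in X}\ell(\xi),\quad
\ell'_B(Y)\eqdef\Big((2L)^d\sum_{\xi\in Y,\ \xi\notin B}\|\Pi_Bv(\xi)\|^2\Big)^{1/2}.
\]
Unlike bounds based on the conditioning of Vandermonde matrices, the next result requires no separation between the samples.

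\begin{proposition}[Decoupling]\label{prop:decoupling}
Let $U$ be a union of cubes, $X$ a scheme in $U$ and $Y$ a scheme outside $U$. Then
\begin{equation}\label{eq:decoupling}
\Big|J(X\cup Y)-J(Y)-\sum_{B\subset U}W_B(X_B)\Big|\le b\,\ell(X)+2b\sum_{B\subset U}\ell'_B(Y).
\end{equation}
Every scheme $\Xi$ satisfies
\begin{equation}\label{eq:inleak}
\sum_B\ell'_B(\Xi)\le\Big(2^dn\sum_{\xi\in\Xi}\ell(\xi)^2\Big)^{1/2}.
\end{equation}
If the partition is translated by a uniform random vector, then for each fixed $\xi\in\T$,
\begin{equation}\label{eq:leak}
\E\,\ell(\xi)^2=O(L^{-1/2}).
\end{equation}
\end{proposition}

\subsection{Noisy gradient descent}

Given a temperature $T>0$, let $\mu$ be the probability density on $\T^M$ proportional to $e^{-J/T}$. For a smooth positive probability density $f$ on $\T^M$, define
\[
\KL(f)\eqdef\int f\log(f/\mu),\qquad\FI(f)\eqdef\int\|\nabla\log(f/\mu)\|^2f .
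\]
The Fisher information $\FI$ is the squared norm of the Wasserstein gradient of $\KL$. The next theorem says that every distribution where this gradient is small is nearly optimal.

\begin{theorem}[No spurious stationary distributions]\label{thm:ineq}
Consider model (T) or (W). There is $c\in(0,1]$, depending only on the parameters, such that the following holds. Let $\eps\in(0,1/2)$ and $0<T\le c\,\eps/\log(1/\eps)$. There is $K$, depending only on $\eps$, $T$ and the parameters, such that for all $N\ge K$ and all smooth positive densities $f$,
\begin{equation}\label{eq:main}
\E_fJ\le J^\star+\eps M+KN^2\,\FI(f).
\end{equation}
\end{theorem}

We apply it to the iteration
\begin{equation}\label{eq:algo}
\Xi^{i+1}=\Xi^i-h\,g_i+\sqrt{2hT}\,\omega_i \pmod N.
\end{equation}
Here $\omega_i$ is a standard Gaussian vector, independent of $g_i$ and of the past. The vector $g_i$ is the gradient $\nabla J(\Xi^i)$, or any estimate of it such that $\E\|g_i-\nabla J(\Xi^i)\|^2\le hM$.

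\begin{theorem}[Global convergence]\label{thm:descent}
Let $\eps$ and $T$ be as in Theorem~\ref{thm:ineq}. There is $K$, depending only on $\eps$, $T$ and the parameters, such that if
\begin{equation}\label{eq:schedule}
N\ge K,\qquad h\le\frac1{KN^2},\qquad Ih\ge KN^2\log(1/h),
\end{equation}
then for every initial scheme $\Xi^0$,
\[
\frac1I\sum_{i=1}^I\E J(\Xi^i)\le J^\star+2\eps M.
\]
If $\Xi^0$ is uniformly distributed on $\T^M$, the factor $\log(1/h)$ can be dropped.
\end{theorem}

With the largest step size, the number of iterations is of order $N^4\log N$, whatever $\eps$ and $d$. An exact gradient costs $O(n^3)$ operations. In model (T), mini-batches can be used instead. Indeed, each partial derivative of the cost of one signal is a deterministic term plus a quadratic form in $u$ of bounded rank and norm. Batches of $O(1/h)$ independent signals therefore suffice if
\begin{equation}\label{eq:moment}
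\E|z^*u|^4\le\kappa\|z\|^4\quad\text{for all }z\in\C^\Nc .
\end{equation}

\subsection{Power law spectra}\label{sec:relative}

Most of the energy of natural images lies in the low frequencies, so that an error proportional to $\|C\|M$ is not informative for them. For the learned reconstructor, we can remove the bound on $C$ and obtain a relative error. It suffices to sample a small central region on the grid, as is customary in MRI. We choose the units so that $\sigma=1$.

\begin{theorem}[Relative error]\label{thm:relative}
Let $J$ be the cost of the Wiener filter with $\sigma=1$. Assume that $C$ is $\kappa$-regular and that
\[
\kappa^{-1}\le\rho(k)\le\kappa\,(N/\|k\|_\infty)^\kappa\quad\text{for all }k\in\Nc,
\]
with no upper bound at $k=0$. For every $\eps>0$, there are $\gamma,T,K>0$, depending only on $\eps,d,\delta,\kappa$, with the following property. Fix one sample at each point of $\Omega=\{k\in\Nc:\|k\|_\infty\le\gamma N\}$, and run \eqref{eq:algo} on the $M-|\Omega|$ other samples from any initialization. Under \eqref{eq:schedule},
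\[
\frac1I\sum_{i=1}^I\E J(\Omega\cup\Xi^i)\le(1+\eps)J^\star .
\]
\end{theorem}

Here $J^\star$ is still the minimum over all the schemes of size $M$, whether or not they contain $\Omega$.

\subsection{The roles of noise and time}

The hypotheses above do not make the landscape benign, and the order $N^2$ of the total time $Ih$ cannot be reduced.

\begin{proposition}\label{prop:limits}
Consider model (T) with $d=1$, $\sigma=0$ and any $\lambda>0$.
\begin{enumerate}[i)]
\item If $8$ divides $N$ and $M=N/4$, there is $C\preccurlyeq\Id$ such that $J$ has at least $\frac12\binom{2M}{M}$ strict local minimizers, distinct up to permutation, with $J\ge J^\star+M/8$.
\item There are $\delta,c'>0$, depending only on $\lambda$, and for every large $N$ there are $M\in[\delta N,N]$ and $C\preccurlyeq\Id$, with the following property. If $\Xi^0$ is uniform, $0<T\le1$ and $h\le N^{-2}$, then $\E J(\Xi^i)\ge J^\star+M/4$ whenever $ih\le c'N^2$.
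\end{enumerate}
\end{proposition}

\section{Optimizing trajectories}

An MRI scanner acquires its samples along curves with bounded speed and acceleration \cite{bo}. Fix two additional parameters $\alpha,\beta>0$. A \emph{trajectory} is a sequence $\xi_1,\dots,\xi_M$ in $[-N/2,N/2]^d$ such that $\xi_1=0$ and
\begin{equation}\label{eq:kinematic}
\|\xi_{m+1}-\xi_m\|\le\alpha,\qquad\|\xi_{m+1}-2\xi_m+\xi_{m-1}\|\le\beta
\end{equation}
for all the relevant indices. Let $J^\star_{\alpha,\beta}$ be the minimum of $J$ over the trajectories.

\begin{theorem}[Nearly linear time, few signals]\label{thm:traj}
Consider model (T) with $d\ge2$, and assume \eqref{eq:moment}. For every $\eps>0$, there are a constant $K$, depending only on $\eps$ and the parameters, and a randomized algorithm with the following property. For $N\ge K$, it reads $K$ independent signals, performs at most $Kn\log n$ arithmetic operations, and returns a trajectory $\Xi$ such that
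\[
\E J(\Xi)\le J^\star_{\alpha,\beta}+\eps M.
\]
The same holds for unconstrained schemes and $J^\star$, in every dimension $d\ge1$.
\end{theorem}

The guarantee concerns the cost on the whole population, although $dM$ coordinates are learned from a bounded number of signals. This is consistent with the observation in \cite{bo} that $32$ images were enough to learn a good sampling density.

\section{Conclusion}

For regularized linear reconstructors and rich datasets, spurious minimizers do not prevent the global optimization of a Fourier sampling scheme. At any fixed accuracy, adding noise to the gradient suffices, and a direct algorithm handles kinematic constraints.

These results have limits. They are asymptotic in $N$, and our constants are far too large to guide an implementation: the constant $K$ of Theorem~\ref{thm:ineq} is doubly exponential in $1/T$. The noise in \eqref{eq:algo} is injected, and we make no claim about the noise of mini-batches alone. The back-projection and the pseudo-inverse, which are the limits $\lambda\to\infty$ and $\lambda\to0$, are not covered because $b$ blows up. Nonlinear reconstructors remain open.

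\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:decoupling}}

Let $\Pi_U=\sum_{B\subset U}\Pi_B$. In $J(X\cup Y)$ and $J(Y)$, replace each block $V(X_B)$ by $\Pi_BV(X_B)$, and $V(Y)$ by $(\Id-\Pi_U)V(Y)$. The first replacements have a total nuclear norm at most $\ell(X)$. The last one has a nuclear norm at most
\[
\sum_{B\subset U}(\rank\Pi_B)^{1/2}\|\Pi_BV(Y)\|_F\le\sum_{B\subset U}\ell'_B(Y).
\]
The new blocks have orthogonal ranges, so that \eqref{eq:decoupling} follows from Proposition~\ref{prop:influence}~i) and~iii). Inequality \eqref{eq:inleak} follows from the Cauchy--Schwarz inequality and from $\sum_{B\ne B(\xi)}\|\Pi_Bv(\xi)\|^2=\ell(\xi)^2$.

To prove \eqref{eq:leak}, write $v(\xi)=\sum_kc_ke_k$, with $\sum_k|c_k|^2\le1$. Fix an axis. Let $\zeta$ be the coordinate of $\xi$ along it, and $t_k\in[-N/2,N/2]$ the coordinate of $k-\xi$ modulo $N$. Let $\tau$ be the unit shift that increases the argument of a signal by one along this axis, and let $1\le s\le S$.

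The vectors $\tau^sa(\xi)$ and $e^{2\iota\pi s\zeta/N}a(\xi)$ agree except on the entries that wrap around, which form a fraction $s/N$ of the total. Their distance is thus at most $2\sqrt{s/N}$. In model (W), regularity for $\tau$ and $\tau^{-1}$ gives $\|\tau C\tau^*-C\|\le\kappa/N$. Positive semidefinite matrices satisfy $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|^{1/2}$ \cite[Theorem X.1.1]{bhatia}, hence $\|\tau^s\Gamma-\Gamma\tau^s\|\le\sqrt{\kappa s/N}$. This bound is trivial in model (T). Therefore
\begin{equation}\label{eq:shift}
\sum_k|c_k|^2\,4\sin^2(\pi st_k/N)=\|\tau^sv(\xi)-e^{2\iota\pi s\zeta/N}v(\xi)\|^2=O(1/L).
\end{equation}
Next, for $|t|\le N/2$,
\[
\frac1S\sum_{s=1}^S4\sin^2(\pi st/N)\ge\min(1,t^2/L^2).
\]
For $|t|\le L/2$, this follows from $|\sin(\pi st/N)|\ge2s|t|/N$. For $|t|>L/2$, it follows from
$\sum_{s=1}^S\cos(2\pi st/N)\le1/(2|\sin(\pi t/N)|)\le S/2$.

Averaging \eqref{eq:shift} over $s$ and using the Cauchy--Schwarz inequality, we get
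\[
\sum_k|c_k|^2\min(1,|t_k|/L)=O(L^{-1/2}).
\]
The random partition separates $k$ from $\xi$ along the chosen axis with probability at most $\min(1,|t_k|/L)$. Summing over the $d$ axes gives \eqref{eq:leak}. \qed

\subsection{Proof of Theorem~\ref{thm:ineq}}

We will find $\eta>0$, depending only on $\eps$, $T$ and the parameters, such that for $N$ large,
\begin{equation}\label{eq:goal}
\FI(f)\le\eta M/N^2\quad\Longrightarrow\quad\E_fJ\le J^\star+O(\eps M).
\end{equation}
Since $J\le J^\star+2bM$ everywhere, this gives \eqref{eq:main} with $K\ge2b/\eta$, after dividing $\eps$ by a constant. Fix $f$ as in \eqref{eq:goal}. We identify densities with the corresponding measures.

The idea is to compare a scheme $\Xi$ drawn from $f$ with a global minimizer on a random union of a bounded number of cubes. Several cubes are needed because the two schemes must have about the same number of samples there.

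\paragraph{Step 1: the partition and the target.}
Let $\Xi^\star$ be a global minimizer. Take $L_0=c_1\eps^{-4}$ with $c_1=O(1)$ large enough, and $S=\lfloor N/L_0\rfloor$, so that $L_0\le L\le2L_0$. The mean number of samples per cube, $\bar m=M/S^d$, is of order $L^d$ and is at least $1/\eps$. By \eqref{eq:leak}, we can fix a translate of the partition such that
\[
\E_f\sum_{\xi\in\Xi}\ell(\xi)^2+\sum_{\xi\in\Xi^\star}\ell(\xi)^2\le\eps^2M.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:inleak},
\begin{equation}\label{eq:smallleak}
\E_f\,\ell(\Xi)+\E_f\sum_B\ell'_B(\Xi)+\ell(\Xi^\star)=O(\eps M).
\end{equation}
Let $Z$ be obtained from $\Xi^\star$ by emptying the cubes with more than $\bar m/\eps$ samples. There are at most $\eps S^d$ such cubes. By \eqref{eq:Wbound}, and by \eqref{eq:decoupling} with $U=\T$ and $Y=\emptyset$,
\begin{equation}\label{eq:gap}
\E_fJ-J^\star\le\E_f\sum_B\big(W_B(\Xi_B)-W_B(Z_B)\big)+O(\eps M).
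\end{equation}

\paragraph{Step 2: transferring estimates from $\mu$ to $f$.}
Let $\varphi=\sqrt{f/\mu}$, so that $\E_\mu\varphi^2=1$ and $4\E_\mu\|\nabla\varphi\|^2=\FI(f)$. Consider a $\sigma$-algebra $\Fc$ and events $\Ec\subset\Ec'$ with $\Ec'\in\Fc$ and $\mu(\Ec\mid\Fc)\le\eps$. Writing $\varphi^2\le2\bar\varphi^2+2(\varphi-\bar\varphi)^2$ with $\bar\varphi=\E_\mu(\varphi\mid\Fc)$, we obtain
\begin{equation}\label{eq:transfer}
f(\Ec)\le2\eps+2\E_\mu\big(\ind_{\Ec'}\Var_\mu(\varphi\mid\Fc)\big).
\end{equation}
Let $\Xi^{m,y}$ be the scheme $\Xi$ with $\xi_m$ replaced by $y$, and let $\Delta_m(y)=(\varphi(\Xi)-\varphi(\Xi^{m,y}))^2$. Define
\[
\Dc_1\eqdef\sum_m\E_\mu\frac1{L^d}\int_{B(\xi_m)}\Delta_m(y)\,dy,\qquad
\Dc_2\eqdef\sum_m\E_\mu\frac1n\int_\T\Delta_m(y)\,dy .
\]
Under $\mu$, the conditional density of $\xi_m$ given the other samples lies between $e^{-2b/T}/n$ and $e^{2b/T}/n$. On a cube $Q$ of side $r\le N$, the Poincar\'e inequality gives
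\[
r^{-d}\int_Q\int_Q(\psi(x)-\psi(y))^2\,dx\,dy\le N^2\int_Q\|\nabla\psi\|^2 .
\]
We apply it in the variable $\xi_m$, on each cube for $\Dc_1$ and on a fundamental domain of $\T$ for $\Dc_2$. This yields
\begin{equation}\label{eq:poincare}
\max(\Dc_1,\Dc_2)\le e^{4b/T}N^2\,\FI(f)\le e^{4b/T}\eta M .
\end{equation}

\paragraph{Step 3: balancing the numbers of samples.}
Let $\theta=e^{2b/T}/\eps$. Let $\Ec_m$ be the event that $B(\xi_m)$ contains at least $\theta\bar m$ samples other than $\xi_m$. Given these other samples, at most a fraction $1/\theta$ of the cubes are that full. The conditional $\mu$-probability of $\Ec_m$ is thus at most $\eps$. A variance is at most the mean squared distance to any constant, so that \eqref{eq:transfer} gives
\[
\sum_mf(\Ec_m)\le2\eps M+2\Dc_2\le3\eps M
\]
for $\eta$ small enough. Call a cube \emph{heavy} if $|\Xi_B|>2\theta\bar m$. Under $f$, the heavy cubes then contain at most $3\eps M$ samples on average.

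Let $j=\lceil\theta^2/\eps^2\rceil$ and $\bar q=j\bar m$. Both are bounded independently of $N$, and $j\le S^d$ for $N$ large. Let $U$ be the union of $j$ distinct cubes, chosen uniformly and independently of $\Xi\sim f$. In the rest of the proof, $\E$ without subscript refers to the pair $(U,\Xi)$. Each cube belongs to $U$ with probability $j/S^d=\bar q/M$.

Set $q=|\Xi_U|$ and $z=|Z_U|$. Given $\Xi$, the mean of $q$ is $\bar q$. The contribution of the non heavy cubes to $q$ has a conditional standard deviation at most $2\theta\bar m\sqrt j\le2\eps\bar q$. The contribution of the heavy cubes has mean at most $3\eps\bar q$. Similarly, $z$ has mean at most $\bar q$ and standard deviation at most $\sqrt j\,\bar m/\eps\le\eps\bar q$. Hence
\begin{equation}\label{eq:balance}
\E|q-\bar q|\le8\eps\bar q,\qquad\E(z-q)_+\le9\eps\bar q .
\end{equation}

\paragraph{Step 4: rearranging the samples in $U$.}
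Fix $U$ for the moment. Let $\Fc_U$ be the $\sigma$-algebra generated by the set of indices $\{m:\xi_m\in U\}$ and by the scheme $Y$ of the remaining samples. Under $\mu$ and given $\Fc_U$, the $q$ samples in $U$ have a density proportional to $e^{-J/T}$ on $U^q$.

We define a scheme $X'$ of $q$ points in $U$, which depends only on $U$ and $q$. Start from $Z_U$. If $z>q$, delete $z-q$ points. Otherwise, add $q-z$ points at the centers of the $j$ cubes, as evenly as possible. By Proposition~\ref{prop:influence}~ii),
\begin{equation}\label{eq:competitor}
J(X'\cup Y)\le J(Z_U\cup Y)+b(z-q)_++bj .
\end{equation}
Consider the event
\[
\Ec_U\eqdef\big\{q\le2\bar q\ \text{ and }\ J(\Xi)>J(X'\cup Y)+(2b\sqrt d+1)\eps\bar q\big\}.
\]
We first show that $\mu(\Ec_U\mid\Fc_U)\le\eps$. We may assume that $1\le q\le2\bar q$. Then $q_B=|X'_B|\le4\bar m/\eps$ for every cube $B\subset U$.

There are $q!/\prod_Bq_B!$ ways to assign the $q$ indices to the cubes with these multiplicities. For each of them, match the indices assigned to $B$ with the points of $X'_B$ in a fixed order. Require each sample to lie in its cube, within $\ell^\infty$ distance $\eps$ of its match. This defines disjoint subsets of $U^q$, whose union has uniform probability at least
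\[
\frac{q!}{\prod_Bq_B!}\Big(\frac{\eps^d}{jL^d}\Big)^q\ge\Big(\frac q{\bar q}\Big)^q\Big(\frac{\eps^{d+1}}{4eL^d}\Big)^q\ge e^{-\Lambda\bar q},
\qquad\Lambda\eqdef1+2\log\frac{4e(2L_0)^d}{\eps^{d+1}} .
\]
We used $q!\ge(q/e)^q$, $\prod_Bq_B!\le(4\bar m/\eps)^q$ and $(q/\bar q)^q\ge e^{-\bar q}$. On this union, $J\le J(X'\cup Y)+2b\sqrt d\,\eps\bar q$ by Proposition~\ref{prop:influence}~iv). Therefore
\[
\mu(\Ec_U\mid\Fc_U)\le e^{\Lambda\bar q-\eps\bar q/T}\le e^{-\bar q}\le\eps
\]
as soon as $T\le\eps/(\Lambda+1)$. The number $\Lambda=O(\log(1/\eps))$ depends neither on $j$ nor on $T$, so this is the condition on $T$ in the theorem.

We now bound the variance in \eqref{eq:transfer}. When $q\le2\bar q$, the conditional density on $U^q$ is within a factor $\Theta=e^{4b\bar q/T}$ of the uniform one. By the Efron--Stein inequality \cite[Theorem 3.1]{blm}, the variance of a function of independent variables is at most the sum of its mean squared changes when one variable is resampled. Applying it to the uniform measure gives
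\[
\E_\mu\big(\ind_{q\le2\bar q}\Var_\mu(\varphi\mid\Fc_U)\big)\le\Theta^2\sum_m\E_\mu\Big(\frac{\ind_{\xi_m\in U}}{jL^d}\int_U\Delta_m(y)\,dy\Big).
\]
Two given points both lie in the random set $U$ with probability $j/S^d$ if they are in the same cube, and at most $(j/S^d)^2$ otherwise. By \eqref{eq:poincare}, the average of the right-hand side over $U$ is therefore at most
\[
\Theta^2S^{-d}(\Dc_1+j\Dc_2)\le\Theta^2(1+j)e^{4b/T}\bar m\,\eta .
\]
This is at most $\eps/2$ for $\eta$ small enough, independently of $N$. By \eqref{eq:transfer}, the event $\Ec_U$ has probability at most $3\eps$ for the pair $(U,\Xi)$.

\paragraph{Step 5: conclusion.}
We always have $J(\Xi)-J(X'\cup Y)\le2bq$, and $q\le2|q-\bar q|$ when $q>2\bar q$. Hence
\[
\E\big(J(\Xi)-J(X'\cup Y)\big)\le(2b\sqrt d+1)\eps\bar q+12b\eps\bar q+4b\,\E|q-\bar q| .
\]
With \eqref{eq:balance}, \eqref{eq:competitor} and $j=\bar q/\bar m\le\eps\bar q$, this gives $\E(J(\Xi)-J(Z_U\cup Y))\le O(\eps\bar q)$. Now apply \eqref{eq:decoupling} to $\Xi_U$ and to $Z_U$, and use $\ell'_B(Y)\le\ell'_B(\Xi)$:
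\[
\sum_{B\subset U}\big(W_B(\Xi_B)-W_B(Z_B)\big)\le J(\Xi)-J(Z_U\cup Y)+b\sum_{B\subset U}\big(\ell(\Xi_B)+\ell(Z_B)+4\ell'_B(\Xi)\big).
\]
Take expectations and divide by $\bar q/M$, the probability that a cube belongs to $U$. By \eqref{eq:smallleak},
\[
\E_f\sum_B\big(W_B(\Xi_B)-W_B(Z_B)\big)\le O(\eps M).
\]
Together with \eqref{eq:gap}, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:descent}}

We use the interpolation argument of \cite{vw,bcesz}. For $t\in[ih,(i+1)h]$, let
\[
\Xi_t=\Xi^i-(t-ih)g_i+\sqrt{2T}\,(\mathcal B_t-\mathcal B_{ih}),
\]
where $\mathcal B$ is a Brownian motion whose increments over the steps are $\sqrt h\,\omega_i$. For $t>0$, the density $f_t$ of $\Xi_t$ is smooth and positive. Since $\|\nabla J\|^2\le b^2M$ and $h,T\le1$, we have $\E\|\Xi_t-\Xi^i\|^2=O(hM)$. Averaging the Fokker--Planck equation over $(\Xi^i,g_i)$ gives
\begin{equation}\label{eq:fp}
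\partial_tf_t=\operatorname{div}\big(f_t\,(T\nabla\log(f_t/\mu)+r_t)\big),\qquad r_t(\Xi)\eqdef\E\big(g_i-\nabla J(\Xi_t)\mid\Xi_t=\Xi\big).
\end{equation}
Proposition~\ref{prop:influence}~iv) and the assumption on $g_i$ give $\int\|r_t\|^2f_t=O(hM)$. Inside each step, an integration by parts and Young's inequality yield
\[
\frac{d}{dt}\KL(f_t)\le-\frac T2\FI(f_t)+O(hM/T).
\]
The entropy does not jump at the start of a step if $f_{ih}$ is smooth and positive. Indeed, by data processing, $f_t$ is within relative entropy $O((t-ih)M/T)$ of the heat flow started from $f_{ih}$. Hence, for $s=h$, and also for $s=0$ if $f_0$ is uniform,
\begin{equation}\label{eq:dissipation}
\int_s^t\FI(f_{t'})\,dt'\le\frac2T\KL(f_s)+O\big((t-s)hM/T^2\big).
\end{equation}
We have $\mu\ge e^{-2bM/T}n^{-M}$. If $f_0$ is uniform, then $\KL(f_0)\le2bM/T$. In general, a Gaussian of variance $2hT$ wrapped on $\R/N\Z$ has density at most $1/N+(hT)^{-1/2}$. Since $N\le h^{-1/2}$,
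\[
\KL(f_h)\le dM\log\Big(1+\frac1{h\sqrt T}\Big)+\frac{2bM}T .
\]
Let $K_1$ be the constant of Theorem~\ref{thm:ineq}. Under \eqref{eq:schedule} with $K$ large enough, the average of $K_1N^2\FI(f_t)$ over $[h,(I+1)h]$ is at most $\eps M/2$. The logarithm is not needed when $f_0$ is uniform. Finally, $|\E J(\Xi_t)-\E J(\Xi^i)|=O(\sqrt h\,M)\le\eps M/2$ during step $i$. Averaging \eqref{eq:main} over $t$ ends the proof. \qed

\subsection{Proof of Theorem~\ref{thm:relative}}

By \eqref{eq:sandwich}, $C$ is invertible and $\tr C^{-1}=O(n)$. We have $2J=\tr E$ with $E=(C^{-1}+AA^*)^{-1}$. Since $\tr E\ge n^2/(\tr C^{-1}+M)$ for schemes of size $M$, we obtain
\begin{equation}\label{eq:Jlower}
M=O(J^\star).
\end{equation}

We first make room for the central region, by a greedy removal argument in the spirit of \cite{avron}. Consider a scheme with between $M/2$ and $M$ samples. By the Sherman--Morrison formula, removing the column $a_m$ increases $\tr E$ by $\|Ea_m\|^2/(1-a_m^*Ea_m)$. The numerators sum to $\tr(EAA^*E)\le\tr E$. The denominators are positive and sum to $\tr(\Id+A^*CA)^{-1}$.

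Let $\Pi$ be the projector on the $\lfloor M/4\rfloor$ vectors $e_k$ with the smallest $\|k\|_\infty$. For $N$ large, all the other frequencies satisfy $\rho(k)=O(1)$. Let $x_1,\dots,x_r$ be an orthonormal basis of $\ker(\Pi A)$, so that $M/4\le r\le M$. By \eqref{eq:sandwich}, $\sum_lx_l^*A^*CAx_l=O(\|A\|_F^2)=O(M)$. By convexity,
\[
\tr(\Id+A^*CA)^{-1}\ge\sum_{l=1}^r\frac1{1+x_l^*A^*CAx_l}\ge\frac{r^2}{O(M)} .
\]
Some sample can therefore be removed while multiplying $J$ by at most $1+O(1/M)$. For $\gamma$ small and $N$ large, $|\Omega|=O(\gamma^dM)\le M/2$. Remove $|\Omega|$ samples in this way from a global minimizer, and then add $\Omega$, which can only decrease $J$. We fix $\gamma\le1$ small enough to get
\begin{equation}\label{eq:core}
\min_{|\Xi|=M-|\Omega|}J(\Omega\cup\Xi)\le e^{O(\gamma^d)}J^\star\le(1+\eps/2)J^\star .
\end{equation}

Let $\Pi_\Omega=\sum_{k\in\Omega}e_ke_k^*$ and $C'=(C^{-1}+\Pi_\Omega)^{-1}$. The function $\Xi\mapsto J(\Omega\cup\Xi)$ is the Wiener cost for the covariance $C'$. The unit shifts commute with $\Pi_\Omega$, hence
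\[
\tau C'\tau^*=\big((\tau C\tau^*)^{-1}+\Pi_\Omega\big)^{-1}\preccurlyeq(1+\kappa/N)C'.
\]
By \eqref{eq:sandwich}, $C'\preccurlyeq(e^{-d\kappa}D^{-1}+\Pi_\Omega)^{-1}\preccurlyeq s\,\Id$, with $s=e^{d\kappa}\kappa\gamma^{-\kappa}\ge1$. Thus $J(\Omega\cup\cdot)/s$ fits model (W), with covariance $C'/s$, noise variance $1/s$ and $\delta/2$ in place of $\delta$.

The iteration \eqref{eq:algo} for $J(\Omega\cup\cdot)$ with $(h,T)$ is an admissible iteration for this rescaled cost with $(sh,T/s)$. For any $\eps'>0$, Theorem~\ref{thm:descent} therefore provides $T$ and $K$ such that the average cost exceeds the minimum in \eqref{eq:core} by at most $2s\eps'M$. By \eqref{eq:Jlower}, this is at most $\eps J^\star/2$ for $\eps'$ small enough. \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

For i), take $C=\sum_k\rho(k)e_ke_k^*$. Set $\rho=0$ on the odd frequencies, $\rho=1$ on the $M$ even frequencies in $[-N/4,N/4)$, and $\rho=1/2$ on the $M$ other even ones. Let $\Omega$ be any set of $M$ even frequencies. Let $P_\Xi$ be the orthogonal projector on the range of $A(\Xi)$. The reconstruction lies in this range, so that $2J(\Xi)\ge\tr C-\tr(CP_\Xi)$, with equality at $\Xi=\Omega$.

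Move each $m\in\Omega$ by $t_m$. The range of $A$ is then the graph, over $\mathrm{span}(e_m)_{m\in\Omega}$, of a matrix with entries $t_m\,e_k^*a'(m)+O(\|t\|^2)$, $k\notin\Omega$. In this expansion $N$ is fixed. Summing a differentiated geometric series gives $|e_k^*a'(m)|^2=w_{k-m}$, with $w_l=\pi^2/(N\sin(\pi l/N))^2$. Expanding the projector to second order, we get
\[
2J(\Omega+t)-2J(\Omega)\ge\sum_{m\in\Omega}t_m^2\sum_{k\notin\Omega}w_{k-m}(\rho(m)-\rho(k))+o(\|t\|^2).
\]
By the identity $\sum_{l=1}^{N-1}\sin^{-2}(\pi l/N)=(N^2-1)/3$, the weights $w_l$ sum to $\pi^2/4$ over the odd $l$, and to less than $\pi^2/12$ over the nonzero even $l$. The coefficient of $t_m^2$ is thus at least $\frac12(\pi^2/4-\pi^2/12)>0$, and $\Omega$ is a strict local minimizer. At least half of the sets $\Omega$ contain $M/2$ or more frequencies with $\rho=1/2$. Their cost exceeds that of the set $\{\rho=1\}$ by at least $M/8$.

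For ii), let $c_\lambda=2(1+\lambda)/\lambda$ and $M=\lfloor N/(16c_\lambda)\rfloor$. Let $C$ be the projector on the $M$ integer frequencies in $[-M/2,M/2)$, so that $J^\star=0$. Let $\chi:\T\to[0,1]$ be smooth, equal to $1$ on $[-M,M]$ and to $0$ outside $[-2M,2M]$, with $|\chi'|\le2/M$. Set $\Psi(\Xi)=\sum_m\chi(\xi_m)$.

The bound $|e_k^*a(\xi)|\le1/(2\,\mathrm{dist}(k,\xi))$ gives $\|Ca(\xi)\|^2\le\chi(\xi)+1/M$. Since $\lambda^2(1-x)^2/(x+\lambda)^2\ge1-c_\lambda x$ for $x\ge0$, we get
\[
2J\ge M-c_\lambda\tr(CAA^*)\ge M-c_\lambda(\Psi+1).
\]
Initially, $\E\Psi\le4M^2/N\le M/(4c_\lambda)$. Moreover, $\|\nabla\Psi\|\le2/\sqrt M$ and $\KL(f_0)\le2bM/T$. By \eqref{eq:fp} and \eqref{eq:dissipation},
\[
|\E\Psi(\Xi_t)-\E\Psi(\Xi_0)|\le\frac2{\sqrt M}\int_0^t\Big(T\sqrt{\FI(f_s)}+O(\sqrt{hM})\Big)ds=O\big(\sqrt{t(1+th)}\big).
\]
For $t\le c'N^2$ with $c'$ small, this is at most $M/(8c_\lambda)$. Then $2\E J(\Xi_t)\ge5M/8-c_\lambda\ge M/2$ for $N$ large. \qed

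\subsection{Proof of Theorem~\ref{thm:traj}}

It suffices to obtain an error $O(\eps M)$ for $\eps<1/2$. We first optimize a family of short independent curves, and then join them.

\paragraph{The candidates.}
Let $p=\lceil\eps^{-2}\rceil$. A \emph{piece} is a sequence of $p$ points of $\R^d$ that satisfies \eqref{eq:kinematic}. The pieces starting at $0$ form a compact set. Fix a finite $\eps$-net of this set for the uniform distance. The translates of its elements by $\lceil1/\eps\rceil^{-1}\Z^d$ are called \emph{standard pieces}.

Take $L_0$ large in terms of $\eps$ and the parameters, $S=\lfloor N/L_0\rfloor$, $\bar m=M/S^d$, and a random translate of the partition. A \emph{candidate} in a cube $B$ is a family of standard pieces contained in $B$, with at most $\bar m/\eps$ points in total. For the $O(S^{d-1})$ cubes within distance $L$ of the boundary of $[-N/2,N/2]^d$, the only candidate is the empty one. The number of candidates per cube is bounded independently of $N$. For a choice of candidates $X=(X_B)$, set
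\[
F(X)\eqdef J(\emptyset)+\sum_B\big(W_B(X_B)+b\,\ell(X_B)\big).
\]
By \eqref{eq:decoupling}, $J(X)\le F(X)\le J(X)+2b\,\ell(X)$, and this holds for any scheme $X$.

Cut an optimal trajectory into pieces, discarding fewer than $p$ points, and replace each piece by a standard one at distance $O(\eps)$. Discard the pieces that are not contained in a cube. Each is discarded with probability at most $d\alpha p/L\le\eps$. By Proposition~\ref{prop:influence} and \eqref{eq:leak}, the resulting scheme satisfies $\E F\le J^\star_{\alpha,\beta}+O(\eps M)$. Now empty the boundary cubes and the cubes with more than $\bar m/\eps$ points. By \eqref{eq:Wbound}, this increases $F$ by at most $O(\eps M)$ for $N$ large. Hence, with the minimum taken over the choices of candidates,
\begin{equation}\label{eq:candidates}
\E\min_{|X|\le M}F(X)\le J^\star_{\alpha,\beta}+O(\eps M).
\end{equation}

\paragraph{The selection.}
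In model (T), $W_B(X_B)$ is an affine function of $\Pi_BC\Pi_B$, with a linear part bounded independently of $N$ and $X_B$. Define $\widehat W_B$ by substituting the empirical covariance of $P$ independent signals. By \eqref{eq:moment}, each entry $e_k^*Ce_{k'}$ is estimated with variance at most $\kappa/P$. For some $P$ independent of $N$, we thus have
\[
\E\sum_B\max_{X_B}|\widehat W_B(X_B)-W_B(X_B)|\le\eps M.
\]
The coefficients $e_k^*a(\xi)$ are explicit. Computing all the scores $\widehat W_B+b\,\ell$ therefore takes $P$ fast Fourier transforms and a bounded number of operations per cube.

We minimize the total score by the usual greedy rule for multiple choice knapsack problems. In each cube, form the lower convex envelope of the points (size, score). Start from the empty candidates. Follow the edges of negative slope of all the envelopes by increasing slope, until there are none left or the total size reaches $M$. The total score is then at most the optimum of the linear relaxation with budget $M$. The total size is at most $M+\bar m/\eps\le(1+\eps)M$. This takes one sort of a list whose length is linear in $n$. By \eqref{eq:candidates}, the selected scheme $X$ satisfies $\E J(X)\le J^\star_{\alpha,\beta}+O(\eps M)$.

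\paragraph{Joining the pieces.}
We use a parity argument, as in the patching of traveling salesman tours \cite{arora}. If $X$ is empty, stay at the origin. Otherwise, $X$ consists of $s\le2M/p$ pieces. Order their endpoints $x_1,\dots,x_{2s}$ by scanning back and forth a grid of $\lceil s^{1/d}\rceil^d$ cells. This gives $\sum_i\|x_{i+1}-x_i\|=O(Ns^{1-1/d})$.

Consider the multigraph on these $2s$ vertices whose edges are the pieces and the segments $[x_i,x_{i+1}]$, taken once for odd $i$ and twice for even $i$. It is connected and all its degrees are even, so that it has an Eulerian circuit. Go from the origin to $x_1$ and follow this circuit, stopping at every vertex.

A segment of length $r$ is run from rest to rest in $O(1+r)$ steps, at a speed at most $\min(\alpha,\beta)$. A piece can be run in either direction, because \eqref{eq:kinematic} is invariant under time reversal. To run it from rest to rest, back away from its first point and accelerate uniformly during $\lceil\alpha/\beta\rceil$ steps, so as to enter it with the right velocity. Brake in the same way after its last point, and return to that point. These maneuvers take $O(1)$ steps, and they stay in $[-N/2,N/2]^d$ if $L_0$ is large.

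The number of points added to $X$ is
\[
O(N+s+Ns^{1-1/d})=O\big(N+Mp^{-(1-1/d)}\big)=O(\eps M),
\]
since $d\ge2$ and $N$ is large. If the sequence has more than $M$ points, truncate it, which removes $O(\eps M)$ points. If it has fewer, remain at rest at its last point. By Proposition~\ref{prop:influence}~ii), the resulting trajectory has a cost at most $J(X)+O(\eps M)$.

For unconstrained schemes, take $p=1$ and omit the joining. Then delete points or repeat one point to reach the size $M$. This works for every $d\ge1$. \qed

\end{document}
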